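# The Learning Curve of the Kalman Recursion in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the static Extended Kalman Filter takes to reach its asymptotic regime in well-specified logistic regression with covariates uniform on a sphere. Let $B$ be the norm of the true parameter and $\lambda\gtrsim d\ln d$ the prior precision. With high probability and up to universal constants, the excess risk at time $t\ge\lambda$ is $(\lambda/t)^{1/5}$ until time $\lambda B^5$, and then $\lambda^2B^9/t^2$ until time $\lambda B^9$. Reaching accuracy $\varepsilon$ takes order $\lambda B^6/\varepsilon$ steps, and the transient adds order $\lambda B^4$ to the cumulative risk. In fixed dimension, no choice of $\lambda$ improves these exponents. On separable data, the classification error is asymptotic to a nonzero multiple of $t^{-(9-\sqrt{17})/10}$, which is slower than $t^{-1/2}$. The analysis rests on a conservation law, which makes the speed of the filter proportional to the square of the gradient.

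## 1 Introduction

Second-order online methods are attractive for logistic regression because they read each observation once and need no step size. The simplest is the static Extended Kalman Filter (EKF), which preconditions each gradient by the inverse of the sum of all past Hessians. It coincides with an online natural gradient (Ollivier, 2018) and is close to the stochastic Newton algorithm of Bercu et al. (2020). Each Hessian is evaluated at the current estimate and is never revised. This article measures the price of that choice.

De Vilmarest and Wintenberger (2021) split the trajectory of the EKF into two phases. Once the estimate stays within $\varepsilon$ of the optimum $\theta^*$, the cumulative excess risk grows logarithmically. For a truncated version of the algorithm, they bound the length $\tau(\varepsilon,\delta)$ of the first phase by a quantity doubly exponential in $B=\|\theta^*\|$, whose square enters their risk bound. They recommend the untruncated filter in practice, and ask for a tight probability bound on the largest eigenvalue of its covariance matrix $P_t$. More recently, Lee et al. (2026) obtained near-optimal rates and a Bernstein–von Mises theorem for the untruncated recursion. Their algorithm skips the first phase through a batch warm start.

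The role of $B$ is better understood for other estimators. Under worst-case designs, proper learners cannot have fast rates without factors exponential in $B$ (Hazan et al., 2014). Under Gaussian design, the Hessian of the risk at $\theta^*$ has one eigenvalue of order $B^{-3}$ and the others of order $B^{-1}$. Chardon et al. (2024) use this geometry to show that the maximum likelihood estimator has excess risk $O(d/t)$ as soon as $t\gtrsim dB$. Chen and Mazumdar (2026) show that batch gradient descent contracts on a time scale of $B^3$ iterations. We know of no published result of this kind, upper or lower, for the EKF.

We study the bounded counterpart of the Gaussian design, the uniform law on a sphere. This model is well specified and isotropic, and it satisfies the assumptions that de Vilmarest and Wintenberger place on the data. It therefore shows how far their guarantees can be improved when the data are favourable.

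### 1.1 Contributions

In Section 3 we give matching upper and lower bounds, uniform in time, on the excess risk of the untruncated EKF, on its distance to $\theta^*$ and on $\lambda_{\max}(P_t)$. The dependence on $B$ is polynomial, but the degrees are high. The transient lasts for order $B^9$ observations, against order $B$ for maximum likelihood under Gaussian design.

These bounds need a prior precision $\lambda\gtrsim d\ln d$. In Section 4 we show that in fixed dimension the lower bounds hold for every $\lambda>0$, with probability bounded away from zero.

In Section 5 we treat separable data and obtain exact asymptotics. The norm of the estimate grows as $t^{1/5}$, and its direction converges with the irrational exponent $(9-\sqrt{17})/10\approx0.488$.

## 2 Definitions and assumptions

We observe pairs $(X_t,y_t)\in\mathbb R^d\times\{-1,1\}$ and write $\sigma(u)=1/(1+e^{-u})$.

> **Algorithm 1: Static EKF for logistic regression**
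>
> 1. *Initialization:* $\hat\theta_1=0$ and $P_1=I/\lambda$, with $\lambda>0$.
> 2. *Iteration:* for $t\ge1$, set $\alpha_t=\sigma'(\hat\theta_t^TX_t)$ and $\gamma_t=y_t\sigma(-y_t\hat\theta_t^TX_t)$. Update
> $$P_{t+1}^{-1}=P_t^{-1}+\alpha_tX_tX_t^T,\qquad \hat\theta_{t+1}=\hat\theta_t+\gamma_tP_{t+1}X_t .$$

The following two assumptions are in force throughout.

**Assumption 1.** The observations are i.i.d. copies of $(X,y)$, where $d\ge3$ and $X$ is uniform on the centred sphere of radius $\sqrt d$.

**Assumption 2.** There are a unit vector $w$ and $B\in[2,\infty]$ such that $\mathbb P(y=1\mid X)=\sigma(Bw^TX)$. For $B=\infty$ this means $y=\operatorname{sign}(w^TX)$.

The risk is $L(\theta)=\mathbb E\ln(1+e^{-y\theta^TX})$ and the excess risk is $\mathcal E(\theta)=L(\theta)-\inf L$. Statements involving $\theta^*=Bw$ presuppose $B<\infty$. The convergence time $\tau(\varepsilon,\delta)$ is the least integer $\tau$ such that, with probability at least $1-\delta$, $\|\hat\theta_t-\theta^*\|\le\varepsilon$ for all $t>\tau$.

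Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are positive and universal. We write $A\asymp A'$ when $A$ lies between $cA'$ and $CA'$. Matrix norms are operator norms.

## 3 The algorithm on its way to the optimum

### 3.1 Main results

**Theorem 1.** *There is an event $\mathcal G$ of probability at least $1-Cd\ln d/\lambda$ on which, simultaneously for all $t\le\lambda B^9$,*
$$\mathcal E(\hat\theta_t)\asymp\min\left(1,\ \Big(\frac\lambda t\Big)^{1/5},\ \frac{\lambda^2B^9}{t^2}\right),\qquad \|\hat\theta_t-\theta^*\|\asymp\min\left(B,\ \frac{\lambda B^6}{t}\right).\tag{1}$$
*On the same event, $\|\hat\theta_t-\theta^*\|\lesssim B^{-3}$ for all $t>\lambda B^9$, and*
$$\lambda_{\max}(P_t)\asymp\min\left(\frac1\lambda,\ \frac1{\lambda^{3/5}t^{2/5}},\ \frac{B^3}t\right),\qquad t\ge1.\tag{2}$$
*Finally, for $t>\lambda B^9$,*
$$\mathbb E\big[\mathcal E(\hat\theta_t)\mathbf 1_{\mathcal G}\big]\lesssim\frac dt+\frac\lambda t\Big(\frac{\lambda B^9}t\Big)^{1/5}.\tag{3}$$

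Thus the normalized risk $t\,\mathcal E(\hat\theta_t)$ climbs to order $\lambda B^4$ at time $\lambda B^5$, and returns to order $\lambda$ only at time $\lambda B^9$. Equation (2) answers the question of de Vilmarest and Wintenberger on $P_t$ for this design and this range of $\lambda$. The theorem also determines the two quantities that their analysis bounds.

**Corollary 2.** *Let $\delta<1/2$, $\lambda\ge Cd\ln d/\delta$ and $B<\infty$. Then*
$$\tau(\varepsilon,\delta)\asymp\lambda B^6/\varepsilon\qquad\text{for } CB^{-3}\le\varepsilon\le cB .$$
*On $\mathcal G$, for all $n\le\lambda B^9$,*
$$\sum_{t=1}^n\mathcal E(\hat\theta_t)\asymp\min\big(n,\ \lambda^{1/5}n^{4/5},\ \lambda B^4\big).$$
*For every $n$, we have $\mathbb E\big[\mathbf 1_{\mathcal G}\sum_{t\le n}\mathcal E(\hat\theta_t)\big]\lesssim\lambda B^4+d\ln n$.*

Sections 3.2 and 3.3 present the intermediate results. The proofs are in Appendix A.

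### 3.2 Comparison with gradient flow and ridge: a conservation law

Let $Z=w^TX$ and define
$$F(r)=\mathbb E\ln\big(2\cosh(rZ/2)\big),\quad m=F',\quad a=F'',\quad b(r)=\frac{m(r)}r,\quad G(x)=m(B)-m(x),$$
with $b(0)=a(0)$ and $m(\infty)=\mathbb E|Z|/2$.

**Lemma 3.** *We have $L(\theta)=F(\|\theta\|)-m(B)w^T\theta$. For $r\ge0$, $a(r)\asymp(2+r)^{-3}$ and $b(r)\asymp(2+r)^{-1}$. For $-1\le x\le2B$,*
$$G(x)\asymp\frac{1-x/B}{(2+x)^2},\qquad \mathcal E(xw)\asymp(2+x)^3G(x)^2 .$$

At a point $\rho w$, the gradient of $L$ is $-G(\rho)w$. The curvature is $a(\rho)$ along $w$ and $b(\rho)$ in the other directions.

Following the ODE method (Ljung, 1977), we replace the increments by their means and use the time $s=1+(t-1)/\lambda$. The estimate $\bar\rho w$, its precision $\bar h$ along $w$ and its precision $\bar\kappa$ in the other directions then solve
$$\bar\rho'=\lambda G(\bar\rho)/\bar h,\qquad \bar h'=\lambda a(\bar\rho),\qquad\bar\kappa'=\lambda b(\bar\rho),\qquad(\bar\rho,\bar h,\bar\kappa)(1)=(0,\lambda,\lambda).$$
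Since $G'=-a$, the product $\bar hG(\bar\rho)$ is constant. Therefore
$$\bar h=\lambda G(0)/G(\bar\rho),\qquad\bar\rho'=G(\bar\rho)^2/G(0).\tag{4}$$
Gradient flow would move at speed $G$. The filter moves at a speed proportional to $G^2$, because its precision must double each time the gradient is halved.

**Lemma 4.** *Let $R=R(s)=\min(B,s^{1/5})$. For $s\ge1$ we have $0\le\bar\rho<B$ and*
$$1+\bar\rho\asymp R,\qquad G(\bar\rho)\asymp R^3/s,\qquad\bar h\asymp\lambda s/R^3,\qquad\bar\kappa\asymp\lambda s/R,\qquad\bar\rho'\lesssim R/s .$$

The prior alone does not explain these rates. The ridge objective $(t-1)L(\theta)+\lambda\|\theta\|^2/2$ has the same prior. It is minimized at $xw$, where $(s-1)G(x)=x$. For $s\ge2$, Lemma 3 gives $x\asymp\min(B,s^{1/3})$ and $\mathcal E(xw)\asymp\min(s^{-1/3},B^5/s^2)$. The filter has the larger risk $\min(s^{-1/5},B^9/s^2)$.

### 3.3 From deterministic to stochastic: a tube around the mean trajectory

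A state is a pair $(\theta,H)$, where $H=P^{-1}$. We decompose it along $\mathbb Rw\oplus w^\perp$:
$$\theta=\rho w+v,\qquad H=\begin{pmatrix}h&k^T\\k&K\end{pmatrix}.$$
We work with the coordinates
$$x=\rho+\frac{k^Tv}h,\qquad S=K-\frac{kk^T}h,\qquad q=Sv,\qquad J=hG(x).$$
The vector $H\theta$ has components $hx$ and $q+xk$, and $J$ is the random version of the conserved quantity. At time $s$ we measure the deviation from the axis by
$$\Phi=\|q\|^2+\nu^2\|k\|^2,\qquad\nu=\max(1,\bar\rho)/3 .$$
We also define the deterministic envelopes
$$\Lambda=\lambda(1+s/B^9),\qquad\Gamma=R^{22/5}s^{2/5},\qquad\Pi=\lambda\Lambda\Gamma .$$
The tube $\mathcal T_s(\eta)$ is the set of states such that
$$\text{(T1) }\ \Phi\le\eta^4\Pi,\qquad\text{(T2) }\ |J-\lambda G(0)|\le\eta^3\Lambda,$$
$$\text{(T3) }\ |h-\bar h|\le\eta^2\bar h,\qquad\text{(T4) }\ \|K-\bar\kappa I\|\le\eta\bar\kappa .$$
The next two propositions hold for a sufficiently small universal constant $\eta$.

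**Proposition 5.** *Every state in $\mathcal T_s(\eta)$ satisfies*
$$\lambda_{\max}(H^{-1})\asymp\frac{R^3}{\lambda s},\qquad\mathcal E(\theta)\lesssim\frac{R^9J^2+R\Phi}{(\lambda s)^2}.$$
*If $s\le2B^9$, then $\mathcal E(\theta)\asymp R^9/s^2$ and $\|\theta-\theta^*\|\asymp BR^5/s$. If $s\ge B^9$, then $\|\theta-\theta^*\|\lesssim B^{-3}$.*

**Proposition 6.** *Let $\lambda>0$, $s_0\ge1$ and $s_t=s_0+(t-t_0)/\lambda$. Run the iteration of Algorithm 1 from time $t_0\ge1$, starting from a state in $\mathcal T_{s_0}(\eta^2)$ with $h\ge\lambda$. The probability that the state lies outside $\mathcal T_{s_t}(\eta)$ at some time $t\ge t_0$ is at most*
$$C\left(\frac{\Phi_{t_0}}{\Pi(s_0)}+\frac{d\ln d}\lambda\right).$$

The difficulty is that $q$ and $k$ amplify each other. The function $\Phi$ bounds this amplification by the growth of $\Gamma$, which is slow enough to preserve the conservation law.

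## 4 Arbitrary prior precision

One might hope to avoid the slow transient with a diffuse prior, or with a prior tuned to $B$. The next result rules this out.

**Theorem 7.** *For every $d\ge3$ there are $c_d>0$ and $t_d,B_d<\infty$ with the following property. For every $\lambda>0$ and $B\in[B_d,\infty]$, there is an event $\mathcal G'$ of probability at least $c_d$ on which*
$$\mathcal E(\hat\theta_t)\ge c_d\min\left(t^{-1/5},\frac{B^9}{t^2}\right),\qquad\|\hat\theta_t-\theta^*\|\ge c_d\min\left(B,\frac{B^6}t\right),\qquad t_d\le t\le B^9 .$$

In particular, for fixed $d$ and large $n$ and $B$, the expected cumulative excess risk is at least of order $\min(n^{4/5},B^4)$, whatever the value of $\lambda$.

The proof, in Appendix B, constructs a bounded number of observations that bring the filter into a tube with a larger effective precision. The construction is uniform as $\lambda\to0$.

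## 5 Separable setting

When $B=\infty$ the transient never ends, and we can describe it exactly. Let $f$ be the density of $Z$.

**Theorem 8.** *Let $B=\infty$. Almost surely on $\mathcal G\cup\mathcal G'$, there are a random number $A\in(0,\infty)$ and a random vector $\zeta\ne0$ such that*
$$\frac{\|\hat\theta_t\|}{t^{1/5}}\to A,\qquad t^{1/5}L(\hat\theta_t)\to\frac{\pi^2f(0)}{6A},\qquad t^{(9-\sqrt{17})/10}\left(\frac{\hat\theta_t}{\|\hat\theta_t\|}-w\right)\to\zeta .$$

The classification error equals the angle between $\hat\theta_t$ and $w$ divided by $\pi$. It is therefore asymptotic to $\pi^{-1}\|\zeta\|\,t^{-(9-\sqrt{17})/10}$. The optimal rate for this problem is $d/t$ (Long, 1995, 2003).

The exponent comes from a feedback. Each past Hessian is, on average, nearly flat along the estimate at which it was computed. The filter therefore increases its norm along past directions, and so reproduces its past errors. With $l=xk$, we prove in Appendix C that the leading drift of $(q,l)$ is
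$$\frac1{5t}\begin{pmatrix}0&-1\\-4&1\end{pmatrix}\begin{pmatrix}q\\l\end{pmatrix}.\tag{5}$$
The matrix has eigenvalues $(1\pm\sqrt{17})/2$. Hence $q$ grows as $t^{(1+\sqrt{17})/10}$, faster than the accumulated noise, which is of order $t^{2/5}$. The angle is of order $\|q\|/t$.

To show that $\zeta\neq0$ we use an argument in the spirit of the non-convergence theorems of Pemantle (1990) and Brandière and Duflo (1996).

## 6 Conclusion

For spherical covariates, the exponential and doubly exponential dependences on $B$ in the two-phase analysis of the EKF can be replaced by polynomials, and we have found their exact degrees. They are $4$ for the cumulative risk, $6$ for the convergence time and $9$ for the length of the transient. All three follow from the conservation law (4).

Our upper bounds require $\lambda\gtrsim d\ln d$. For more diffuse priors we obtain the slow rates with probability at least $c_d$, and we do not know whether they hold with high probability. We have not treated the truncated filter or designs without rotational symmetry.

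## Organization of the Appendix

- Appendix A proves the results of Section 3. It treats the mean trajectory (A.1), the states in the tube (A.2), one step of the filter (A.3), the stability of the tube (A.4) and the main results (A.5).
- Appendix B proves Theorem 7.
- Appendix C proves Theorem 8.

## A Proofs of Section 3

In Sections A.1–A.4, implicit constants do not depend on $\eta$, and $\eta$ is taken small enough relative to them.

### A.1 Proofs of Section 3.2

**Proof of Lemma 3.** On $[-\sqrt d,\sqrt d]$, the density of $Z$ is $f(z)=f(0)(1-z^2/d)^{(d-3)/2}$, with $f(0)\asymp1$. Thus $f\gtrsim1$ on $[-1,1]$ and $f(z)\lesssim e^{-z^2/2}$. Consequently
$$\mathbb E\big[|Z|^je^{-x|Z|}\big]\lesssim(2+x)^{-j-1},\qquad x\ge-1,\ 0\le j\le6.\tag{6}$$
The formula for $L$ follows from $\ln(1+e^{-yu})=\ln(2\cosh(u/2))-yu/2$ and rotation invariance.

The function $a(r)=\mathbb E[Z^2\sigma'(rZ)]$ is even, nonincreasing in $|r|$ and at most $1/4$. Its upper bound follows from (6) and $\sigma'(u)\le e^{-|u|}$. Its lower bound follows by restricting to $|Z|\le1/(2+r)$. Integrating gives the estimate of $b$, as well as
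$$G(x)=\int_x^Ba\asymp(2+x)^{-2}-(2+B)^{-2}\asymp\frac{1-x/B}{(2+x)^2}.$$

Finally, $\mathcal E(xw)=\int_x^BG$ and $G(x)^2/2=\int_x^BaG$. Between $x$ and $B$ we have $a\lesssim(2+x)^{-3}$, which gives the lower bound on $\mathcal E(xw)$. If $x\ge B/2$, then $a\asymp(2+x)^{-3}$ there, which gives the upper bound. If $x\le B/2$, then $\mathcal E(xw)\lesssim(2+x)^{-1}\asymp(2+x)^3G(x)^2$. ∎

We record some further facts. Let $g(r)=(b(r)-a(r))/r^2$, extended by continuity at $0$. The inequality $|\sigma''(u)|\le|u|\sigma'(u)$ and (6) give the first of the following bounds, valid for $r\geq0$:
$$|a'(r)|\lesssim\frac r{(2+r)^5},\qquad0\le g(r)\lesssim\frac1{(2+r)^3},\qquad b'(r)=-rg(r).\tag{7}$$
For the second, use $g\le b/r^2$ when $r\ge1$, and $b(r)-a(r)\le a(0)-a(r)\lesssim r^2$ otherwise. Differentiating $L$, we get, with $r=\|\theta\|$ and $u=\theta^TX$,
$$\mathbb E[y\sigma(-yu)X]=m(B)w-b(r)\theta,\qquad\mathbb E[\sigma'(u)XX^T]=b(r)I-g(r)\theta\theta^T.\tag{8}$$

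**Proof of Lemma 4.** By (4) and Lemma 3, $\bar\rho$ increases, stays below $B$, and satisfies
$$s=1+G(0)\int_0^{\bar\rho}G^{-2}\asymp\frac{(2+\bar\rho)^5}{1-\bar\rho/B}.$$
If $\bar\rho\le B/2$, this gives $s\asymp(2+\bar\rho)^5\lesssim B^5$. Otherwise $s\gtrsim B^5$ and $2+\bar\rho\asymp B$. In both cases $1+\bar\rho\asymp R$ and $G(\bar\rho)\asymp R^3/s$. The estimates of $\bar h$ and $\bar\rho'$ follow from (4) and $R^5\le s$.

For $s'\le s$ we have $1\le R(s)/R(s')\le(s/s')^{1/5}$. Hence
$$1+\int_1^sR^{-j}\asymp s/R(s)^j,\qquad j=1,3,\tag{9}$$
and the case $j=1$ gives the estimate of $\bar\kappa$. ∎

Below, the terms of sums over the grid $(s_t)$ vary by bounded factors on each cell. We bound such sums by $\lambda$ times the corresponding integral without further comment.

### A.2 States in the tube

Write $r=\|\theta\|$ and $\omega=\Phi/\bar\kappa^2$. Let $\mathcal I$ be the interval with centre $\bar\rho$ and radius $(1+\bar\rho)/2$. It is contained in $[-1/2,2B]$, and $2+z\asymp R$ for $z\in\mathcal I$.

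**Lemma 9.** *For a state in $\mathcal T_s(\eta)$,*
$$\omega\lesssim\eta^4R^{32/5}s^{-8/5}(1+s/B^9)\lesssim\eta^4R^{-8/5},$$
$$\frac{\|k\|}h\lesssim R\sqrt\omega,\quad\frac{\|k\|^2}h\lesssim\omega\bar\kappa,\quad\|S-\bar\kappa I\|\lesssim\eta\bar\kappa,\quad\|v\|\lesssim\sqrt\omega,\quad|\rho-x|\lesssim R\sqrt\omega\,\|v\|,$$
$$|G(x)-G(\bar\rho)|\lesssim\eta^2R^{-2},\qquad|x-\bar\rho|+|\rho-\bar\rho|+|r-\bar\rho|\lesssim\eta^2R .$$
*In particular, $x,\rho,r\in\mathcal I$ and $|G(x)|\lesssim R^{-2}$.*

**Proof.** The first line follows from (T1), Lemma 4, $s\ge R^5$ and $B\ge R$.

For the second line, we have $\|k\|\lesssim\sqrt\omega\,\bar\kappa/R$ and $h\asymp\bar\kappa/R^2$. Then use (T4), $v=S^{-1}q$ and $x-\rho=k^Tv/h$.

For the third line, $G(x)=J/h$ and $G(\bar\rho)=\lambda G(0)/\bar h$. Since $\lambda\le\Lambda\le2\lambda s/R^5$, conditions (T2) and (T3) give the bound on $G(x)-G(\bar\rho)$. The function $G$ is monotone and $|G'|\asymp R^{-3}$ on $\mathcal I$, so $|x-\bar\rho|\lesssim\eta^2R$. The bounds for $\rho$ and $r$ follow from the second line. ∎

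**Proof of Proposition 5.** Since $\|k\|^2\lesssim\eta^4h\bar\kappa$, we have $H\succcurlyeq\frac12\operatorname{diag}(h,\bar\kappa I)$. Also $\lambda_{\min}(H)\le h\lesssim\bar\kappa$. Thus $\lambda_{\min}(H)\asymp h\asymp\lambda s/R^3$.

By Lemma 3,
$$\mathcal E(\theta)=\mathcal E(\rho w)+\int_{|\rho|}^rzb(z)\,dz\asymp R^3G(\rho)^2+\|v\|^2/R .$$
Lemma 9 gives $R^3(G(\rho)-G(x))^2\lesssim\omega\|v\|^2/R$. We may therefore replace $G(\rho)$ by $G(x)=J/h$:
$$\mathcal E(\theta)\asymp\frac{R^9J^2}{(\lambda s)^2}+\frac{\|v\|^2}R,\qquad\text{where }\ \frac{\|v\|^2}R\lesssim\frac{R\Phi}{(\lambda s)^2}.$$
If $s\le2B^9$, then $\Lambda\le3\lambda$ and $s\le2R^9$. Hence $J\asymp\lambda$ and $\Phi\lesssim\lambda^2\Gamma\lesssim\lambda^2R^8$. This proves the claims on $\mathcal E$.

For the distance, Lemmas 3 and 9 give
$$B-x\asymp BR^5J/(\lambda s),\qquad\|\theta-xw\|\lesssim\sqrt\omega+R\omega .$$
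Suppose that $s\le2B^9$. It suffices to show that $\sqrt\omega+R\omega\lesssim\eta^2BR^5/s$. This is clear if $s\le B^5$. Otherwise $R=B$, and it follows from
$$\sqrt\omega\lesssim\eta^2\frac{B^6}s\Big(\frac s{B^{14}}\Big)^{1/5},\qquad B\omega\lesssim\eta^4\frac{B^6}s\Big(\frac{B^7}{s^3}\Big)^{1/5}.$$
If $s\ge B^9$, then $|J|\lesssim\lambda s/B^9$ and $\omega\lesssim B^{-8}$, so the distance is $O(B^{-3})$. ∎

### A.3 One step of the filter

We write $\mathbb E_t$ for expectation given the observations before time $t$. A subscript $+$ denotes the updated value, and $\Delta$ denotes the increment.

**Lemma 10.** *Suppose that $\lambda\ge d/\eta^4$ and that the state at time $t$ is in $\mathcal T_s(\eta)$. Then:*

1. *$\mathbb E_t\Delta h=a(x)+O(\omega R^{-3})$ and $\mathbb E_t(\Delta h)^2\lesssim R^{-5}$.*
2. *$\mathbb E_t\Delta K=b(r)I-g(r)vv^T$, $\ \|\mathbb E_t(\Delta K)^2\|\lesssim d/R$ and $\|\Delta K\|\le d$.*
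3. *$|\mathbb E_t\Delta J|\lesssim\omega R^{-5}+(\lambda sR^4)^{-1}$ and $\mathbb E_t(\Delta J)^2\lesssim R^{-9}$.*
4. *$\mathbb E_t\|\Delta q\|^2+R^2\,\mathbb E_t\|\Delta k\|^2\lesssim d/R$, and*
$$\mathbb E_t\Delta k=-g(r)\rho S^{-1}q,\qquad\mathbb E_t\Delta q=-\frac{G(x)}hk+O\Big(\frac{\omega\sqrt\Phi+\sqrt d}{\lambda s}\Big).$$

**Proof.** Write the new covariate as $X=Zw+W$. Set $u=\theta^TX$ and $\chi=\gamma+\alpha(u-xZ)$. The recursion reads $\Delta H=\alpha XX^T$ and $\Delta(H\theta)=(\gamma+\alpha u)X$. This gives the exact identities
$$\Delta x=\frac{\chi Z}{h_+},\qquad\Delta q=\chi W-k_+\Delta x=\chi\Big(1-\frac{\alpha Z^2}{h_+}\Big)\Big(W-\frac{Zk}h\Big).\tag{10}$$

*Moments.* We have $\alpha\le e^{-\rho|Z|+|v^TW|}$ and $|u-xZ|\lesssim|v^TW|+R|Z|$. Distinguishing whether or not $y=\operatorname{sign}Z$, we also get
$$\mathbb E_t[\gamma^2\mid X]\le e^{-\rho|Z|+|v^TW|}+e^{-B|Z|}.$$
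Given $Z$, the vector $W$ is uniform on a sphere of radius at most $\sqrt d$ in dimension $d-1$. So $v^TW$ is conditionally sub-Gaussian with variance proxy $\frac32\|v\|^2\le1$. Now (6) yields
$$\mathbb E_t\big[(\alpha+\chi^2)Z^{2j}\big]\lesssim R^{-1-2j},\qquad j=0,1,2.\tag{11}$$

*Means.* By (8), $\mathbb E_t[\alpha Z^2]=a(r)+g(r)\|v\|^2$, and $\mathbb E_t\Delta K$ and $\mathbb E_t\Delta k$ are as stated. By (7) and $r^2-\rho^2=\|v\|^2$,
$$|a(r)-a(\rho)|\lesssim R^{-5}\|v\|^2,\qquad|b(r)-b(\rho)|\lesssim R^{-3}\|v\|^2 .$$
Together with $|\rho-x|\lesssim R\omega$ and (11), this proves point 1. Point 2 follows from $(\Delta K)^2\preccurlyeq d\,\Delta K$. Using (8) again, and $b(\rho)\rho=m(\rho)$,
$$\begin{aligned}\mathbb E_t[\chi Z]&=m(B)-b(r)\rho+a(r)(\rho-x)-xg(r)\|v\|^2=G(x)+O(\omega R^{-2}),\\ \mathbb E_t[\chi W]&=g(r)\big(\rho(x-\rho)-\|v\|^2\big)v=O\big(\omega\sqrt\Phi/(\lambda s)\big).\end{aligned}\tag{12}$$

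*Point 3.* We have $|\chi Z|\lesssim dR$ and $h\ge\lambda/2$. Hence $|\Delta x|\lesssim\eta^4R$ and $x_+\in\mathcal I$. Taylor's formula gives
$$\Delta J=\alpha Z^2G(x)+h_+\big(G(x_+)-G(x)\big)=\alpha Z^2G(x)-a(x)\chi Z+O\Big(\frac{\chi^2Z^2}{R^4h_+}\Big).$$
The leading terms cancel in conditional mean, by point 1 and (12). The remainder has mean $O((\lambda sR^4)^{-1})$ by (11). It is also $O(R^{-3}|\chi Z|)$ pointwise, so (11) gives the bound on the second moment.

*Point 4.* Since $\|W-Zk/h\|\lesssim\sqrt d+R|Z|$, the second moments follow from (10) and (11). The mean of $\chi(W-Zk/h)$ is given by (12). The remaining term of $\Delta q$ in (10) has mean norm at most a constant times
$$h^{-1}\,\mathbb E_t\big[(\alpha+\chi^2)Z^2(\sqrt d+R^2Z^2)\big]\lesssim\sqrt d/(\lambda s).\qquad∎$$

### A.4 Proof of Proposition 6

We may assume $\lambda\ge d/\eta^4$, since otherwise the bound exceeds $1$ for $C\ge\eta^{-4}$. Let $T$ be the first time at which the state is outside the tube. We bound in turn the probability that each condition fails at $T$. A subscript $t$ on a function of $s$ means evaluation at $s_t$.

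**Condition (T1).** Let $t<T$. We expand the squares in $\Phi_+$, then use point 4 of Lemma 10 and $2\nu\|q\|\|k\|\le\Phi$:
$$\mathbb E_t\Phi_+\le\frac{\nu_+^2}{\nu^2}\left[\Phi\left(1+\frac{|G(x)|}{h\nu}+(1+O(\eta))\frac{\nu rg(r)}{\bar\kappa}+O\Big(\frac\eta{\lambda s}\Big)\right)+O\Big(\frac dR\Big)\right].$$
Here we also used $2\sqrt{d\Phi}\le\eta\Phi+d/\eta$ and $\eta\lambda s\ge R$.

By Lemma 9, $G(x)/h=\bar\rho'/\lambda+O(\eta R/(\lambda s))$. Suppose that $\bar\rho\ge1$, so that $\nu=\bar\rho/3$. Then $\nu rg(r)\le\nu b(r)/r\le(1+O(\eta))b(\bar\rho)/3$. Moreover, $\bar\rho$ is concave, so $\nu_+^2/\nu^2\le\exp(2\bar\rho'/(\lambda\bar\rho))$. For a universal $C_0$ we obtain
$$\mathbb E_t\Phi_{t+1}\le M_t\Phi_t+C_0\frac d{R_t},\qquad\ln M_t=\frac1\lambda\Big(5\frac{\bar\rho'}{\bar\rho}+\frac{\bar\kappa'}{3\bar\kappa}+\frac{C_0\eta}s\Big)\Big|_{s=s_t}.\tag{13}$$
There are $O(\lambda)$ steps with $\bar\rho<1$. For these, the inequality in (13) holds with $\ln M_t=C_0/\lambda$.

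The ratios $\bar\rho'/\bar\rho$ and $\bar\kappa'/\bar\kappa$ are nonincreasing, and they are bounded where $\bar\rho\ge1$. Comparing sums with integrals and using $R_t/R_i\le(s_t/s_i)^{1/5}$, we get for $i\le t$
$$\prod_{j=i}^{t-1}M_j\lesssim\Big(\frac{R_t}{R_i}\Big)^{14/3}\Big(\frac{s_t}{s_i}\Big)^{1/3+C_0\eta}\le\Big(\frac{R_t}{R_i}\Big)^{22/5}\Big(\frac{s_t}{s_i}\Big)^{29/75+C_0\eta}\le\frac{\Gamma_t}{\Gamma_i},\tag{14}$$
provided that $C_0\eta\le1/75$.

Define $\tilde\Pi_t=\max_{t_0\le i\le t}\Pi_i\prod_{j=i}^{t-1}M_j$. Then $\tilde\Pi_{t+1}\ge M_t\tilde\Pi_t$, and $\Pi_t\le\tilde\Pi_t\lesssim\Pi_t$ by (14). Since $R^{-27/5}\le s^{-27/25}+B^{-27/5}$,
$$\sum_t\frac1{R_t\Pi_t}\lesssim\frac1\lambda\int_1^\infty\frac{R^{-27/5}s^{-2/5}}{1+s/B^9}\,ds\lesssim\frac1\lambda .$$
Thus (13) gives $\mathbb E[\Phi_{t\wedge T}/\tilde\Pi_{t\wedge T}]\le\Phi_{t_0}/\Pi(s_0)+O(d/\lambda)$ for every $t$. By Markov's inequality, the probability that $T<\infty$ and (T1) fails at $T$ is
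$$O\big(\eta^{-4}(\Phi_{t_0}/\Pi(s_0)+d/\lambda)\big).$$

**The martingale terms.** For $Y\in\{J,h,K\}$, let $\xi^Y_t=(\Delta Y_t-\mathbb E_t\Delta Y_t)\mathbf 1_{t<T}$. For positive nondecreasing weights $p_t$, summation by parts gives
$$\Big\|\sum_{i<t}\xi_i\Big\|\le2p_t\sup_j\Big\|\sum_{i<j}\xi_i/p_i\Big\| .$$
We use the weights $\Lambda$, $\bar h$ and $\bar\kappa$ respectively. By Lemma 10, the total conditional variances of the three weighted martingales are at most of order
$$\sum_t\frac{R_t^{-9}}{\Lambda_t^2}\lesssim\frac1\lambda,\qquad\sum_t\frac{R_t^{-5}}{\bar h_t^2}\lesssim\frac1\lambda,\qquad\sum_t\frac d{R_t\bar\kappa_t^2}\lesssim\frac d\lambda .$$

We apply Doob's inequality to the first two. For the third we use Theorem 1.2 of Tropp (2011). Consider a symmetric matrix martingale of dimension at most $d$, started at $0$, whose increments have norm at most $D$ and whose predictable quadratic variation has norm at most $V$. That theorem bounds the probability that its norm ever reaches $z$ by $2d\exp(-z^2/(2V+2Dz/3))$. Here $D,V\lesssim d/\lambda$.

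Therefore, outside an event of probability $O(\eta^{-8}/\lambda)+2de^{-c\eta^4\lambda/d}$, we have for all $t$
$$\Big|\sum_{i<t}\xi_i^J\Big|\le\eta^4\Lambda_t,\qquad\Big|\sum_{i<t}\xi_i^h\Big|\le\eta^3\bar h_t,\qquad\Big\|\sum_{i<t}\xi_i^K\Big\|\le\eta^2\bar\kappa_t.\tag{15}$$
For fixed $\eta$, the minimum of $1$ and this probability bound is at most $Cd\ln d/\lambda$. It remains to show that (15) implies (T2)–(T4) at every finite $t\le T$.

**Condition (T2).** We have $(s/R^9)^{3/5}\le1+s/B^9$ and $1/\lambda\le\eta^4$. By Lemmas 9 and 10, the drift of $J$ before $T$ is therefore $O(\eta^4R^{7/5}s^{-8/5}(1+s/B^9))$. Summing gives
$$\sum_{i<t}|\mathbb E_i\Delta J_i|\lesssim\eta^4\lambda\big(1+(s_t/B^9)^{2/5}\big)\lesssim\eta^4\Lambda_t.\tag{16}$$
With (15) and the initial condition, we get $|J_t-\lambda G(0)|\lesssim\eta^4\Lambda_t$. This implies (T2).

**Condition (T3).** For $h\ge\lambda$, let $\varphi(h)=a(x^\circ)$, where $x^\circ=G^{-1}(\lambda G(0)/h)\in[0,B)$. The function $\varphi$ is nonincreasing, with values in $[0,1/4]$. It is defined at every $h_t$, because $h_t$ is nondecreasing.

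In the tube, $x^\circ\in\mathcal I$ by the argument of Lemma 9, and $|x-x^\circ|\lesssim\eta^3R$ by (T2). Hence, for $i<T$,
$$\mathbb E_i\Delta h_i=\varphi(h_i)+O(\eta^3R_i^{-3}),\qquad\bar h_{i+1}-\bar h_i=\varphi(\bar h_i)+O(\lambda^{-1}R_i^{-3}).$$
By (9), (15) and the initial condition, $D_t=h_t-\bar h_t$ satisfies
$$D_t=\sum_{i<t}\big(\varphi(h_i)-\varphi(\bar h_i)\big)+E_t,\qquad|E_t|\lesssim\eta^3\bar h_t .$$
Suppose that $D_t>0$, and let $j<t$ be the last time with $D_j\le0$. The summands with $i>j$ are nonpositive, so $D_t\le1+|E_t|+|E_j|$. If there is no such $j$, then $D_t\le|E_t|$. The case $D_t<0$ is symmetric. Since $\eta^3\bar h_t\ge1$, we get $|D_t|\lesssim\eta^3\bar h_t$, which implies (T3).

**Condition (T4).** For $i<T$, both $\mathbb E_i\Delta K_i$ and $(\bar\kappa_{i+1}-\bar\kappa_i)I$ equal $b(\bar\rho_i)I+O(\eta^2/R_i)$. By (9), (15) and the initial condition, $\|K_t-\bar\kappa_tI\|\lesssim\eta^2\bar\kappa_t$. This implies (T4). ∎

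### A.5 Proofs of Section 3.1

**Proof of Theorem 1.** We may assume $\lambda\ge d/\eta^4$, taking $\mathcal G$ empty otherwise. The initial state $(0,\lambda I)$ lies exactly on the mean trajectory and has $\Phi_1=0$. Apply Proposition 6 with $t_0=s_0=1$, and let $\mathcal G=\{T=\infty\}$. Since $s_t\asymp\max(1,t/\lambda)$, Proposition 5 gives every claim except (3).

Let $t>\lambda B^9$ and $s=s_t\ge B^9$. Iterating (13) and using (14),
$$\mathbb E[\Phi_t\mathbf 1_{T>t}]\lesssim d\,\Gamma_t\sum_{i<t}\frac1{R_i\Gamma_i}\lesssim d\lambda\Gamma_t\big(1+B^{-27/5}s^{3/5}\big)\lesssim\frac{d\lambda s}B .$$
By (16) and point 3 of Lemma 10,
$$\mathbb E[J_t^2\mathbf 1_{T>t}]\lesssim\lambda^2(s/B^9)^{4/5}+\lambda s/B^9 .$$
Inserting both bounds in Proposition 5 gives (3). ∎

**Proof of Corollary 2.** The cumulative bounds follow by summing (1) and (3).

Let $c_1\le C_1$ be the constants in the distance bounds of Theorem 1, and suppose that $C_1B^{-3}\le\varepsilon<c_1B$. On $\mathcal G$, the distance is at most $\varepsilon$ for all $t\ge C_1\lambda B^6/\varepsilon$, and it exceeds $\varepsilon$ at $t=\lfloor c_1\lambda B^6/(2\varepsilon)\rfloor$. Both bounds on $\tau$ follow, because $\mathbb P(\mathcal G)\ge1-\delta>\delta$. ∎

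## B Proof of Section 4

**Proof of Theorem 7.** Let $\lambda_d\ge1$ be such that $\mathbb P(\mathcal G)\ge1/2$ for $\lambda\ge\lambda_d$. For such $\lambda$ we take $\mathcal G'=\mathcal G$. For the remaining values we use the compactness of $[0,\lambda_d]$. Fix $\lambda$ in this interval, and take $B=\infty$ for now.

*A sequence that enters a tube.* Complete $w_1=w$ to an orthonormal basis $(w_j)$. If every covariate has the form $\sqrt d\,w_j$, then $H$ stays diagonal and the coordinates evolve separately. With $U=\sqrt d\,\theta_j$, an observation $(\sqrt d\,w_j,y)$ gives
$$\Delta H_{jj}=d\sigma'(U),\qquad\Delta U=d\,y\sigma(-yU)/(H_{jj})_+ .$$
These formulas also make sense for $\lambda=0$. We proceed in three stages.

1. Present $(\sqrt d\,w_j,1)$ for $j=1,\dots,d$. Afterwards $H_{jj}=\lambda+d/4$ and $H_{jj}\theta_j=\sqrt d/2$.

2. Present $(\sqrt d\,w,1)$ a further $N$ times. Here $U>0$ and $0<\Delta U=\Delta h/(\sigma(U)h_+)\le2\Delta\ln h$. If $h$ stayed bounded then so would $U$, which would force $h$ to grow linearly. Hence $h\to\infty$ and $\rho=O(\ln h)$ as $N\to\infty$. Define $\lambda'=hG(\rho)/G(0)$, which tends to infinity by Lemma 3. Consider the mean trajectory with parameter $\lambda'$, and choose $s_0$ such that $\bar\rho(s_0)=\rho$. Then $\bar h(s_0)=h>\lambda'$.

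3. For each $j\ge2$, repeatedly present $\sqrt d\,w_j$, with label $-1$ if $\theta_j>0$ and $+1$ otherwise. We have $\Delta(H_{jj}\theta_j)=\sqrt d\,(U\sigma'(U)+y\sigma(-yU))$. This has the sign of $y$ and modulus at most $\sqrt d$, because $|U|\sigma'(U)<1/2\le\sigma(|U|)$. So $|H_{jj}\theta_j|\le\sqrt d$ is preserved. In particular $|U|\le4$, and $H_{jj}$ grows linearly. Stop when $H_{jj}$ first exceeds $\bar\kappa(s_0)$.

For large $N$, the final state satisfies
$$k=0,\qquad J=\lambda'G(0),\qquad h=\bar h(s_0),\qquad\|K-\bar\kappa(s_0)I\|\le d/4,\qquad\Phi\le d^2 .$$
Moreover $\Pi(s_0)\ge\lambda'^2$ and $\bar\kappa(s_0)\ge\lambda'$. We can thus fix $N$ so that the hypotheses of Proposition 6 hold strictly for the parameters $(\lambda',s_0)$, with a probability bound less than $1/2$. Let $t_0-1$ be the length of the sequence.

*Perturbation.* With the labels fixed, the state at time $t_0$ is continuous in $\lambda$ and in the covariates near this sequence. This needs justification only for the first $d$ steps at $\lambda=0$. For $j\le d$, let $\mathbf X$ have rows $X_1^T,\dots,X_j^T$. Then
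$$\hat\theta_{j+1}=\mathbf X^T\big(\mathbf X\mathbf X^T+\lambda\operatorname{diag}(\alpha_i^{-1})\big)^{-1}\big(\hat\theta_i^TX_i+\gamma_i/\alpha_i\big)_{i\le j}.$$
The matrix $\mathbf X\mathbf X^T$ is close to $dI$, so continuity follows by induction. After $d$ steps, $H$ is invertible even for $\lambda=0$.

With $(\lambda',s_0)$ fixed, the quantities defining the tube are also continuous in $1/B$ at $0$. The strict inequalities therefore persist for all nearby $\lambda$, all nearby covariates and all large $B$.

Each prescribed covariate lies in the closed hemisphere indicated by its label. Thus the nearby covariates with $\operatorname{sign}(w^TX_i)=y_i$ have positive measure. Given such covariates, each prescribed label has probability at least $1/2$, for every $B$.

*Conclusion.* Finitely many of these neighbourhoods of $\lambda$ cover $[0,\lambda_d]$. Let $\mathcal G'$ be the event that the filter enters the corresponding tube at time $t_0$ and never leaves it. By the Markov property and Proposition 6, $\mathbb P(\mathcal G')\ge c_d$ for all $B\ge B_d$.

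For each of the finitely many triples $(\lambda',s_0,t_0)$, the ratio $s_t/t$ is bounded above and below for $t\geq t_0$. Also, $s_t\le2B^9$ for $t\le B^9$ once $B_d$ is large. Proposition 5 concludes the proof. ∎

## C Proof of Section 5

**Proof of Theorem 8.** On either event, the state stays in a tube from some time on. We work on $\{T=\infty\}$ and stop all martingales at $T$. Constants may now depend on $d$ and on the parameters of the tube. Those in $\lesssim$ and $\asymp$ are deterministic, while those in $O(\cdot)$ may be random. We have $R\asymp t^{1/5}$ and $\omega\lesssim R^{-8/5}$.

**The norm.** Since $f(z)=f(0)+O(z^2)$, as $z\to\infty$ we have
$$a(z)=\frac{a_\infty}{z^3}\big(1+O(z^{-2})\big),\quad G(z)=\frac{a_\infty}{2z^2}\big(1+O(z^{-2})\big),\quad b(z)=\frac{m(\infty)}z\big(1+O(z^{-2})\big),$$
where $a_\infty=f(0)\int u^2\sigma'(u)\,du=\pi^2f(0)/3$.

By Lemma 10, the drift of $J$ is $O(R^{-33/5})$, so its tail sum is $O(R^{-8/5})$. The martingale $\sum R_t\xi_t^J$ is bounded in $L^2$, because $\sum R_t^{-7}<\infty$. By summation by parts, the tail of $\sum\xi_t^J$ is $o(1/R)$. Hence $J_t=J_\infty+O(1/R)$, and $J_\infty>0$ by (T2). It follows that, for some random $c_1>0$,
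$$h^{3/2}a(x)=J^{3/2}a(x)G(x)^{-3/2}=c_1+O(1/R).$$

By point 1 of Lemma 10, $\Delta(h^{5/2})$ has conditional mean $\frac52c_1+O(1/R)$ and conditional variance $\lesssim R$. Kronecker's lemma shows that the martingale part of $h^{5/2}$ is $o(R^4)$. Therefore $h^{5/2}=\frac52c_1t\,(1+O(1/R))$.

Since $G(x)=J/h$, there is $A>0$ such that $x$, $\rho$ and $r$ all equal $At^{1/5}(1+O(1/R))$. This proves the first limit. The second follows from $L(\hat\theta_t)=\int_\rho^\infty G+O(\omega/R)$.

**The linear system.** The martingale part of $K$ is $o(R^3)$, again by Kronecker's lemma. Summing the drift of $K$ and using the previous step, we get, up to relative errors $O(1/R)$,
$$S=\frac{5m(\infty)t}{4x}I,\qquad\frac{G(x)}h=\frac{xa(x)}{2h}=\frac x{5t},\qquad g(r)\rho x=\frac{m(\infty)}x .$$
Let $l=xk$ and $U=(q,l)$, so that $\|U\|\asymp\sqrt\Phi$ for large $t$. By (10),
$$\Delta l=(x\alpha Z+\chi)W-\Delta q.\tag{17}$$
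By point 4 of Lemma 10 and (12), $\mathbb E_t\Delta U$ equals (5) up to an error $O(t^{-6/5}\|U\|+1/t)$. Moreover $\mathbb E_t\|\Delta U\|^2\lesssim t^{-1/5}$.

Set $\mu_\pm=(1\pm\sqrt{17})/2$, $p=\mu_+/5$ and $Y_t^\pm=t^{-p}(q_t-\mu_\pm l_t/4)$. Let $\xi_t^\pm$ be the centred increments of $q-\mu_\pm l/4$. Since $\mu_\pm^2=\mu_\pm+4$,
$$Y^+_{t+1}=Y_t^++\frac{\xi_t^+}{(t+1)^p}+e_t^+,\qquad Y_{t+1}^-=\Big(1-\frac{\sqrt{17}}{5t}\Big)Y_t^-+\frac{\xi_t^-}{(t+1)^p}+e_t^-,$$
where $e_t^\pm=O\big(t^{-6/5}(1+\|Y_t^+\|+\|Y_t^-\|)\big)$.

As $2p+1/5>1$, the tails $N_t^\pm=\sum_{i\ge t}(i+1)^{-p}\xi_i^\pm$ exist and tend to $0$ almost surely. The variables $\tilde Y^\pm=Y^\pm+N^\pm$ satisfy
$$\tilde Y_{t+1}^+=\tilde Y_t^++e_t^+,\qquad\tilde Y_{t+1}^-=\Big(1-\frac{\sqrt{17}}{5t}\Big)\tilde Y_t^-+\frac{\sqrt{17}}{5t}N_t^-+e_t^- .$$
For large $t$, the quantity $\max(1,\|\tilde Y_t^+\|,\|\tilde Y_t^-\|)$ grows by a factor of at most $1+O(t^{-6/5})$ per step, so it is bounded. Consequently $Y_t^-\to0$ and, for some random vector $Y_\infty$,
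$$Y_t^++N_t^+=Y_\infty+O(t^{-1/5}).\tag{18}$$

Thus $t^{-p}q_t\to-\mu_-Y_\infty/\sqrt{17}$. Now
$$\frac vr=\frac{S^{-1}q}r=\frac{4}{5m(\infty)t}\,(I+o(1))\,q,$$
and the component of $\hat\theta_t/r-w$ along $w$ is $O(\|v\|^2/r^2)$. Since $1-p=(9-\sqrt{17})/10$, the third limit holds, with $\zeta$ a positive multiple of $Y_\infty$.

**The limit is nonzero.** Fix a unit vector $w_2\perp w$. We claim that for all $t<T$ beyond some deterministic time,
$$|w_2^T\xi_t^+|\lesssim1,\qquad\mathbb E_t(w_2^T\xi_t^+)^2\asymp t^{-1/5}.\tag{19}$$
Since $y=\operatorname{sign}Z$, we have $\alpha+|\gamma|\lesssim e^{-\rho|Z|}$. By (10) and (17), $\|\Delta U\|\lesssim e^{-\rho|Z|}(1+R|Z|)^2$. This gives both upper bounds.

For the lower bound, take a small constant $c'>0$ and consider the event $\{|Z|\le c'/R,\ |w_2^TW|\ge1\}$. Its probability is $\gtrsim1/R$. On this event, $\|\Delta l\|$, $\|\Delta q-\chi W\|$ and $\big||\chi|-1/2\big|$ are all $\lesssim c'+\sqrt\omega$. Hence the increment of $w_2^T(q-\mu_+l/4)$ has modulus at least $1/4$ there. Its conditional mean has modulus $\lesssim(1+\sqrt\Phi)/t\lesssim R^{-9/5}$, and the square of this is negligible compared with $1/R$. This proves (19).

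For $t\ge T$, redefine $\xi_t^+=t^{-1/10}\operatorname{sign}(w_2^TX_t)\,w_2$. Then (19) holds for all large $t$ on the whole probability space, and nothing changes on $\{T=\infty\}$.

Let $\beta_t=t^{2/5-p}$. By (19) and Rosenthal's inequality for martingales,
$$\mathbb E_t(w_2^TN_t^+)^2\asymp\beta_t^2,\qquad\mathbb E_t(w_2^TN_t^+)^4\lesssim\beta_t^4+t^{-2p}\beta_t^2\lesssim\beta_t^4 .$$
The variable $Y_t^+$ is determined by the past, and $\mathbb E_tN_t^+=0$. Therefore $V_t=w_2^T(Y_t^++N_t^+)$ satisfies $\mathbb E_tV_t^2\gtrsim\beta_t^2$ and $\mathbb E_tV_t^4\lesssim(\mathbb E_tV_t^2)^2$. By the Paley–Zygmund inequality, there is a deterministic $c_2>0$ such that the events $\mathcal D_t=\{|V_t|\ge c_2\beta_t\}$ satisfy $\mathbb E_t\mathbf 1_{\mathcal D_t}\ge c_2$ for all large $t$.

Let $\mathcal N=\{T=\infty,\ Y_\infty=0\}$. Since $p<3/5$, we have $t^{-1/5}=o(\beta_t)$. So (18) gives $\mathbb P(\mathcal N\cap\mathcal D_t)\to0$. On the other hand, $\mathbb E_t\mathbf 1_{\mathcal N}\to\mathbf 1_{\mathcal N}$ in $L^1$, and hence
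$$\mathbb P(\mathcal N\cap\mathcal D_t)=\mathbb E\big[(\mathbb E_t\mathbf 1_{\mathcal N})\mathbf 1_{\mathcal D_t}\big]+o(1)\ge c_2\,\mathbb P(\mathcal N)+o(1).$$
We conclude that $\mathbb P(\mathcal N)=0$. ∎
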